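# A Hidden Total-Variation Penalty Determines the Exact Rate of Least Squares over Hölder Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over a Hölder ball is a basic example of empirical risk minimization, yet its rate of convergence is poorly understood when the class is not Donsker. For smoothness $\alpha<1$ and dimension $d\ge3$, the theory of Birgé and Massart (1993) bounds the squared error by $n^{-\alpha/d}$, while the minimax rate is $n^{-2\alpha/(2\alpha+d)}$. We show that the exact worst-case rate is a third one, $n^{-2\alpha/(d(1+\alpha))}$. The upper bound holds for every design. The matching lower bound holds on the regular grid, for the Hölder ball of the maximum norm, under i.i.d. Gaussian noise in every dimension $d\ge C_0\log(2/\alpha)$. Under a bounded noise that is dependent only within pairs, it holds in every dimension $d\ge3$. The rate is attained at fixed regression functions, such as the Weierstrass function, and it is caused by a total-variation penalty that the noise imposes on the estimator.

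## 1. Introduction

Empirical risk minimization (ERM) is the default learning rule, and its behavior on function classes of moderate size is well understood. If the metric entropy at scale $\epsilon$ is of order $\epsilon^{-p}$ with $p<2$, least squares attains the minimax squared error $n^{-2/(2+p)}$. For $p>2$, the non-Donsker regime, Birgé and Massart (1993) obtained the slower bound $n^{-1/p}$ and constructed classes on which least squares is suboptimal. Entropy alone does not decide the rate in this regime, so each natural class has to be studied separately.

Hölder balls, for which $p=d/\alpha$, are the standard family of such classes. In this work we consider smoothness $\alpha\in(0,1)$ and dimension $d\ge3$, and ask for the true exponent of least squares over the whole ball. Our contributions are as follows.

- **The Exact Rate.** We prove that the risk is $\mathcal O(n^{-2\alpha/(d(1+\alpha))})$ for every design, and we give a matching lower bound on the regular grid, without logarithmic factors. The lower bound covers i.i.d. Gaussian noise in all sufficiently large fixed dimensions, and a pairwise dependent noise in all dimensions $d\ge3$. In these settings least squares needs $\Theta(\epsilon^{-d/\alpha-d})$ samples to reach error $\epsilon$. The minimax requirement is $\epsilon^{-d/\alpha-2}$, and the entropy bound gives $\epsilon^{-2d/\alpha}$.

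- **The Source of the Bias.** We show that a function can fit the fine-scale noise almost optimally only if its coarse-scale total variation is small. Least squares therefore oversmooths. As a consequence, the lower bound holds at every regression function that is rough at all scales, and that function need not depend on $n$.

### 1.1. Related Work

The minimax rate for Hölder regression is due to Stone (1982). When $d<2\alpha$, least squares attains it, even under heavy-tailed noise (Kuchibhotla and Patra, 2022). Schmidt-Hieber and Zamolodtchikov (2024) prove locally optimal rates for univariate Lipschitz regression. We next discuss the non-Donsker regime.

**Constructed Counterexamples.** The regression counterexamples of Birgé and Massart (1993, Theorem 4) are nonconvex classes built for the purpose. They show that the general entropy bound cannot be substantially improved, but they do not determine the rate over a Hölder ball. We analyze the ball itself, and find that the entropy bound is not attained.

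**Shape and Lipschitz Constraints.** Least squares is optimal, up to logarithms, for multivariate isotonic regression (Han et al., 2019) and for bounded convex regression on a ball (Kur, Dagan and Rakhlin, 2019). It is suboptimal for convex regression on polytopes, where the entropy bound is attained up to logarithms (Kur et al., 2024). A recent preprint (arXiv:2612.35456) studies its risk and bias over Lipschitz functions, which is the endpoint $\alpha=1$. We treat $\alpha<1$, where the rate lies strictly between the two classical ones.

**General Convex Classes.** Chatterjee (2014) expresses the error of least squares through localized Gaussian widths, and Prasadan and Neykov (2024) use such widths to characterize its optimality. Kur, Putterman and Rakhlin (2023) show that suboptimality must come from the bias. For a Hölder ball, such criteria require differences of widths that are polynomially smaller than the widths themselves. Estimating these differences is our main task.

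**Random-Field Models.** Our lower bound is a Peierls contour argument in a random field, in the tradition of Fisher, Fröhlich and Spencer (1984), Imbrie (1985), and Ding and Zhuang (2024). We group nearby contours in the manner of Fröhlich and Spencer (1982), use the cycle-space view of boundaries from Timár (2013), and control defects as for greedy lattice animals (Cox et al., 1993). Peled (2017) proves a related flatness theorem for uniformly random Lipschitz functions. Our object is instead the solution of a random linear program with constraints at all distances.

## 2. Background on Hölder Regression and Least Squares

Fix $\alpha\in(0,1)$ and $d\ge3$, and let $\|\cdot\|$ be the maximum norm on $\mathbb R^d$. The Hölder ball is

$$\mathcal F=\{f:[0,1]^d\to[-1,1]\ \mid\ |f(x)-f(y)|\le\|x-y\|^\alpha\text{ for all }x,y\}.$$

We observe $y_i=f_0(x_i)+\xi_i$ for $1\le i\le n$, where $f_0\in\mathcal F$ is unknown and the design points $x_i$ are fixed. Write $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$, with associated norm $\|\cdot\|_n$, and use the same notation for vectors. Let $\bar\xi$ be the average of the $\xi_i$. The least squares estimator is

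$$\hat f\in\arg\min_{f\in\mathcal F}\|y-f\|_n^2 .$$

Its values at the design points are unique. Throughout, $\delta=n^{-1/d}$. The constants $C,c>0$ depend only on $(d,\alpha)$ unless stated otherwise.

We use two classical facts. First, a function that satisfies the constraints of $\mathcal F$ on a subset of the cube extends to a member of $\mathcal F$, by the extension theorem of McShane (1934) followed by clipping. Second, for $\epsilon\le1$, the class $\mathcal F$ is covered by $\exp(C\epsilon^{-d/\alpha})$ sup-norm balls of radius $\epsilon$ (Kolmogorov and Tikhomirov, 1959).

## 3. Finite-Sample Guarantees and the Exact Rate

We first state the upper bound and then the matching lower bound. All remaining proofs are in the Appendix.

### 3.1. The Upper Bound

**Assumption 3.1.** The noise vector $\xi$ has the same law as $-\xi$. For every nonempty compact $T\subset\mathbb R^n$ contained in the centered Euclidean ball of radius $\rho$, the variable $Z=\max_{v\in T}\xi^\top v$ satisfies

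$$\mathbb P(Z\ge\mathbb EZ+t)\le e^{-t^2/(16\sigma^2\rho^2)}\qquad\text{for all }t\ge0.$$

This holds for i.i.d. $N(0,\sigma^2)$ noise by Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6).

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. For every design, every $f_0\in\mathcal F$ and every $h\in(0,1]$,*

$$\mathbb E\|\hat f-f_0\|_n^2\le\underbrace{4h^{2\alpha}}_{E_1:\text{ cost of smoothing }f_0}+\underbrace{C\sigma n^{-1/d}h^{\alpha-1}}_{E_2:\text{ noise fit lost to the slope}}.$$

*In particular, if $\sigma n^{-1/d}\le1$, the risk is at most $C(\sigma n^{-1/d})^{2\alpha/(1+\alpha)}$.*

The bandwidth $h$ appears only in the analysis. The term $E_1$ is the squared error from smoothing $f_0$ at scale $h$, which leaves a slope of order $h^{\alpha-1}$. The term $E_2$ is linear in that slope. It takes the place of the variance $\sigma^2/(nh^d)$ of a local average. The two terms balance at $h=(\sigma\delta)^{1/(1+\alpha)}$.

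### 3.2. The Matching Lower Bound

For the lower bound, the design is the regular grid $\{1/N,2/N,\dots,1\}^d$ with $N$ even. Thus $n=N^d$ and $\delta=1/N$.

**Assumption 3.2.** There is $\kappa>0$ such that, for all sufficiently small $\rho>0$,

$$\int_{\{x\in[0,1]^d:\ x_1\le1-\rho\}}|f_0(x+\rho e_1)-f_0(x)|\,dx\ge\kappa\rho^\alpha .$$

This says that $f_0$ is no smoother on average than the class requires. Appendix B verifies it for the Weierstrass function $c_\alpha\sum_{j\ge0}2^{-j\alpha}\cos(2\pi2^jx_1)$, which lies in $\mathcal F$ for small $c_\alpha>0$.

We also consider *paired noise*. Split the grid into pairs of neighbors in the direction $e_2$. Independently for each pair, let the noise be $(\sigma,-\sigma)$ or $(-\sigma,\sigma)$ with equal probability. Assumption 3.1 then follows from the concentration inequality for convex Lipschitz functions of independent bounded variables (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).

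**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Fix $\sigma>0$ and $f_0\in\mathcal F$ satisfying Assumption 3.2. Suppose that either*

1. *the noise is i.i.d. $N(0,\sigma^2)$ and $d\ge C_0\log(2/\alpha)$, or*
2. *the noise is paired and $d\ge3$.*

*Then, for all sufficiently large even $N$,*

$$c\,(\sigma n^{-1/d})^{\frac{2\alpha}{1+\alpha}}\ \le\ \|\mathbb E\hat f-f_0\|_n^2\ \le\ \mathbb E\|\hat f-f_0\|_n^2\ \le\ C\,(\sigma n^{-1/d})^{\frac{2\alpha}{1+\alpha}},$$

*where $c$ also depends on $\kappa$.*

Since $\alpha<1$ and $d\ge3$, we have

$$\frac\alpha d<\frac{2\alpha}{d(1+\alpha)}<\frac{2\alpha}{2\alpha+d}.$$

Least squares is therefore polynomially faster than the entropy bound. It is also polynomially slower than local averaging, which has risk $\mathcal O(n^{-2\alpha/(2\alpha+d)})$ under both noise models.

*Remark.* The proof of Theorem 3.1 works for any norm on $\mathbb R^d$. Theorem 3.2 uses both the grid and the maximum norm, and we have not computed $C_0$. For independent noise in small dimensions, for other norms, and for continuous random designs, we prove only the upper bound.

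## 4. The Reason that Least Squares Oversmooths

**Summary.** Section 4.1 rewrites least squares as a penalized approximation of $f_0$, with a penalty determined by the noise. Section 4.2 bounds this penalty from above by mixing many truncation levels. Section 4.3 shows, for paired noise, that the penalty dominates total variation. Section 4.4 obtains the same conclusion for independent noise from a flatness theorem.

### 4.1. Least Squares as a Penalized Method

Let $W=\max_{f\in\mathcal F}\langle\xi,f\rangle_n$, and define the *deficit* of $f\in\mathcal F$ by

$$\mathcal D(f)=W-\langle\xi,f\rangle_n\ge0 .$$

Expanding the square in the definition of $\hat f$ gives

$$\tfrac12\|\hat f-f_0\|_n^2+\mathcal D(\hat f)\le\tfrac12\|g-f_0\|_n^2+\mathcal D(g)\qquad\text{for all }g\in\mathcal F.\tag{1}$$

The choice $g=f_0$ yields the entropy bound, since $\mathbb E\mathcal D(f_0)=\mathbb EW=\mathcal O(\sigma\delta^\alpha)$. To improve on it, we need a function near $f_0$ that captures almost all of $W$.

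### 4.2. Mixing Truncation Levels

Let $\mathcal F_R=\{f\in\mathcal F:\|f\|_\infty\le R^\alpha/2\}$ and $G(R)=\mathbb E\max_{f\in\mathcal F_R}\langle\xi,f\rangle_n$. Restricting the amplitude in this way loses little correlation with the noise.

**Lemma 4.1.** *Under Assumption 3.1, for every $R\in(0,1]$,*

$$\mathbb EW-G(R)\le C\sigma\delta^\alpha\min\{1,(\delta/R)^{d/2-\alpha}\}.$$

A maximizer over $\mathcal F_R$ cannot simply be added to $f_0$, because it may exhaust the Hölder constraint at distances below $R$. However, it leaves room at larger distances. An average over truncation levels leaves room at every distance, and a smoothed version of $f_0$ fits into that room.

**Proposition 4.1.** *Under Assumption 3.1, for every $f_0\in\mathcal F$ and $h\in(0,1]$, there is a noise-dependent $g\in\mathcal F$ such that $\|g-f_0\|_\infty\le2h^\alpha$ and $\mathbb E\mathcal D(g)\le C\sigma\delta h^{\alpha-1}$.*

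### 4.3. The Hidden Penalty under Paired Noise

On the grid, define the mean increment at lag $\ell$ by

$$\Delta_\ell(f)=\frac1n\sum_{x:\ x_1\le1-\ell\delta}|f(x+\ell\delta e_1)-f(x)|.$$

The ratio $\Delta_\ell(f)/(\ell\delta)$ measures the total variation of $f$ in the direction $e_1$ at resolution $\ell\delta$.

**Example 4.1.** Under paired noise, the grid splits into ladders running in the direction $e_1$, whose rungs are the pairs. Fix $f\in\mathcal F$. On rung $k$ of a ladder, let $a_k$ and $b_k$ be the values of $f$ at the sites with positive and negative noise, respectively. Put

$$m_k=(a_k+b_k)/2,\qquad q_k=\delta^\alpha-(a_k-b_k)\ge0 .$$

The function $\delta^\alpha\operatorname{sign}(\xi)/2$ is feasible and has $q_k=0$ on every rung. Hence $\mathcal D(f)=(\sigma/n)\sum q_k$, where the sum runs over all rungs of all ladders.

The four sites of two consecutive rungs are at mutual distance $\delta$. The constraints $a_k-b_{k+1}\le\delta^\alpha$ and $a_{k+1}-b_k\le\delta^\alpha$ therefore give

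$$|m_{k+1}-m_k|\le(q_k+q_{k+1})/2 .$$

On rung $k$, the function $f$ is within $\delta^\alpha/2$ of $m_k$. Summing over the ladders, we obtain

$$\Delta_\ell(f)\le\frac{2\ell}{\sigma}\,\mathcal D(f)+\delta^\alpha .\tag{2}$$

Thus, apart from a grid-scale term, the deficit is at least $\sigma\delta/2$ times the total variation. By (1), least squares pays this penalty even though none was written into its objective.

### 4.4. The Hidden Penalty under Independent Noise

Independent noise does not cancel within pairs. It has an imbalance at every scale, and it contains arbitrarily large regions of one sign as $n$ grows. The sign pattern is no longer optimal. We show that in high dimension these defects deform the optimizer only locally.

Let $\Lambda=\{1,\dots,N\}^d$ and $\theta=1/(96d)$, and define

$$\mathcal H=\{u:\Lambda\to\mathbb R\ \mid\ |u(x)-u(y)|\le\|x-y\|^\alpha\text{ for all }x,y\}.$$

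Let $\eta=\eta(d,\alpha)\in(0,1/4]$ be the constant defined in (5) below. Call $\psi:\Lambda\to\mathbb R$ *admissible* if $\|\psi\|_\infty\le\eta/4$ and, along every line parallel to $e_1$, its partial sums lie in $[-\theta,\theta]$ and its total sum is zero.

**Proposition 4.2.** *Let $d\ge C_0\log(2/\alpha)$, let $(\xi_x)_{x\in\Lambda}$ be i.i.d. $N(0,1)$, and let $N$ be even and sufficiently large. With probability at least $1-1/n$, the following holds for all admissible $\psi$ simultaneously. Every maximizer $u\in\mathcal H$ of $\sum_x(\xi_x-\bar\xi+\psi_x)u(x)$ satisfies*

$$\max u-\min u\le C(\log n)^{d+2}.$$

The constraints allow an oscillation of order $N^\alpha$. The maximizer nevertheless stays almost flat, and no admissible perturbation can tilt it. This yields the analogue of (2).

**Proposition 4.3.** *In case 1 of Theorem 3.2, there is $\ell_0=\ell_0(d,\alpha)$ such that the following holds for large even $N$. With probability at least $1-1/n$, for all $f\in\mathcal F$ and $\ell_0\le\ell<N$,*

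$$\Delta_\ell(f)\le\frac{96d\,\ell}{\sigma}\big(\mathcal D(f)+2|\bar\xi|\big)+C\delta^\alpha(\log n)^{d+2}.\tag{3}$$

Take $h=(\sigma\delta)^{1/(1+\alpha)}$. Combining (1), (3) and Proposition 4.1 shows that the mean increment of $\hat f$ at distance $\rho$ is $\mathcal O(\rho h^{\alpha-1})$, apart from a grid-scale term. The mean increment of $f_0$ is of order $\rho^\alpha$, which is larger once $\rho$ is a small multiple of $h$. The estimator therefore misses the features of $f_0$ at that scale, and these have amplitude of order $h^\alpha$.

## 5. Conclusion and Future Work

We have identified $n^{-2\alpha/(d(1+\alpha))}$ as the exact worst-case rate of least squares over the Hölder ball of the maximum norm. This holds under i.i.d. Gaussian noise in high dimension, and over the noise class of Assumption 3.1 in every dimension $d\ge3$. The rate comes from a total-variation penalty created by fitting the noise.

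Two questions remain. The first is whether Proposition 4.2 holds down to $d=3$. The second concerns continuous random designs. Our lower bound uses exact ties between distances on the grid, and we do not know whether removing the ties improves the exponent.

## Appendix A. Proof of Theorem 3.1

### A.1. Analysis of One Truncation Level (Proof of Lemma 4.1)

We use a familiar combination of covering and concentration, taking care that $G(R)$ appears with coefficient one.

For $R\le2^{1/\alpha}$, cover $\mathcal F_{2R}$ by at most $\exp(CR^{-d})$ nonempty closed subsets $T$ of sup-norm diameter at most $R^\alpha$. Each satisfies $(T-T)/2\subset\mathcal F_R$. By symmetry of the noise,

$$\mathbb E\max_{f\in T}\langle\xi,f\rangle_n=\mathbb E\max_{f\in(T-T)/2}\langle\xi,f\rangle_n\le G(R).$$

For $f\in T$, the vector $(f(x_i)/n)_i$ has Euclidean norm at most $R^\alpha/\sqrt n$. Applying Assumption 3.1 to each $T$, taking a union bound and integrating the tail, we get

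$$G(2R)\le G(R)+C\sigma n^{-1/2}R^{\alpha-d/2}.$$

Apply this at $R,2R,4R,\dots$ until the truncated class is all of $\mathcal F$. Since $\alpha<d/2$, the errors form a geometric series. Thus

$$\mathbb EW-G(R)\le C\sigma n^{-1/2}R^{\alpha-d/2}=C\sigma\delta^\alpha(\delta/R)^{d/2-\alpha}.$$

Assumption 3.1 also gives $\mathbb E|\xi_i|\le C\sigma$, so $G(\delta)\le C\sigma\delta^\alpha$. The last display at $R=\delta$ then yields $\mathbb EW\le C\sigma\delta^\alpha$. As $G(R)\ge0$, the lemma follows. ∎

### A.2. Analysis of the Mixture (Proof of Proposition 4.1)

Define

$$\omega(t)=\begin{cases}\alpha h^{\alpha-1}t,&t\le h,\\ t^\alpha-(1-\alpha)h^\alpha,&t>h.\end{cases}$$

This function is increasing and concave with $\omega(0)=0$, hence subadditive. It satisfies $0\le t^\alpha-\omega(t)\le h^\alpha$.

*The signal part.* We smooth $f_0$ by the classical envelope construction of approximation theory (see Korneichuk, 1991):

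$$g_0(x)=\inf_y\{f_0(y)+\omega(\|x-y\|)\}.$$

Then $g_0$ has modulus of continuity at most $\omega$, and $f_0-h^\alpha\le g_0\le f_0$. Let $g_1$ be $g_0$ clipped at $\pm(1-h^\alpha/2)$. Clipping is non-expansive, so $g_1$ has modulus at most $\omega$ and $\|g_1-f_0\|_\infty\le\frac32h^\alpha$.

*The noise part.* Let $S\in[0,h]$ be a random variable with $\mathbb P(S\le s)=(s/h)^{1-\alpha}$. For $j\ge1$, put

$$R_j=2^{-j}h,\qquad p_j=\mathbb P(R_j<S\le2R_j)\le2(R_j/h)^{1-\alpha}.$$

The weights $p_j$ sum to one. Let $v_j$ maximize $\langle\xi,\cdot\rangle_n$ over $\mathcal F_{R_j}$, and let $v=\sum_jp_jv_j$. Then $\|v\|_\infty\le h^\alpha/2$. For $t=\|x-y\|$,

$$|v(x)-v(y)|\le\sum_jp_j\min(t,R_j)^\alpha\le\mathbb E\min(t,S)^\alpha .$$

The right side equals

$$\int_0^{\min(t,h)}\alpha s^{\alpha-1}\big(1-(s/h)^{1-\alpha}\big)\,ds=t^\alpha-\omega(t).$$

It follows that $g=g_1+v$ belongs to $\mathcal F$ and satisfies $\|g-f_0\|_\infty\le2h^\alpha$. Since $g_1$ is deterministic, $\mathbb E\langle\xi,g_1\rangle_n=0$. By Lemma 4.1,

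$$\mathbb E\mathcal D(g)=\sum_jp_j\big(\mathbb EW-G(R_j)\big)\le C\sigma\delta h^{\alpha-1}\sum_j\min\big\{(R_j/\delta)^{1-\alpha},(\delta/R_j)^{d/2-1}\big\}.$$

The last sum is bounded by a constant because $\alpha<1$ and $d\ge3$. ∎

### A.3. Putting Together

Substituting this $g$ into (1) gives

$$\tfrac12\mathbb E\|\hat f-f_0\|_n^2+\mathbb E\mathcal D(\hat f)\le2h^{2\alpha}+C\sigma\delta h^{\alpha-1}.\tag{4}$$

Both terms on the left are nonnegative, which proves Theorem 3.1. ∎

## Appendix B. Proof of Theorem 3.2

Only the first inequality needs proof. Let $h=(\sigma\delta)^{1/(1+\alpha)}$, which is at most one for large $N$. By (4), $\mathbb E\mathcal D(\hat f)\le Ch^{2\alpha}$. We also have $\mathbb E|\bar\xi|\le\sigma n^{-1/2}\le\sigma\delta\le h^{2\alpha}$.

Let $\ell_0\le\ell<N$ and $\rho=\ell\delta$. Use (3) in case 1, with $\Delta_\ell\le2$ on the exceptional event, and use (2) in case 2. Since $\Delta_\ell$ is convex and $h^{2\alpha}/(\sigma\delta)=h^{\alpha-1}$,

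$$\Delta_\ell(\mathbb E\hat f)\le\mathbb E\Delta_\ell(\hat f)\le C_1\rho h^{\alpha-1}+C\delta^\alpha(\log n)^{d+2}.$$

Comparing the integral in Assumption 3.2 with its Riemann sum gives $\Delta_\ell(f_0)\ge\kappa\rho^\alpha-2\delta^\alpha$ for small $\rho$.

Choose a constant $\epsilon\in(0,1)$ with $C_1\epsilon^{1-\alpha}\le\kappa/2$, and set $\ell=\lfloor\epsilon h/\delta\rfloor$. The ratio $h/\delta$ grows polynomially in $n$. For large $N$, we therefore have $\ell\ge\ell_0$ and $\epsilon h/2\le\rho\le\epsilon h$. Moreover $\delta^\alpha(\log n)^{d+2}=o(h^\alpha)$. Consequently,

$$2\|\mathbb E\hat f-f_0\|_n\ge\Delta_\ell(f_0)-\Delta_\ell(\mathbb E\hat f)\ge\frac\kappa2\rho^\alpha-o(h^\alpha)\ge c\,h^\alpha .$$

Squaring completes the proof. ∎

*The Weierstrass function.* For $\rho\le1/2$, choose $j$ with $2^j\rho\in(1/4,1/2]$. The Fourier coefficient of $f_0(\cdot+\rho)-f_0$ at frequency $2^j$ has modulus

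$$c_\alpha2^{-j\alpha}|\sin(\pi2^j\rho)|\ge c_\alpha(2\rho)^\alpha/\sqrt2 .$$

This is a lower bound on the $L^1$ norm over one period. Discarding the strip $x_1>1-\rho$ loses $\mathcal O(\rho^{1+\alpha})$, so Assumption 3.2 holds.

## Appendix C. Proofs of Propositions 4.2 and 4.3

The plan is to cut the maximizer at an arbitrary level and show that every boundary component of the resulting set is small. Otherwise we find a set on which the maximizer can be lowered with a strict gain.

### C.1. Analysis of the Noise

Let $M=N/2$ and $\mathbb B=\{1,\dots,M\}^d$. Partition $\Lambda$ into the *blocks*

$$B_z=\prod_{i=1}^d\{2z_i-1,2z_i\},\qquad z\in\mathbb B .$$

We identify a block with its index, and write $z_x$ for the block containing the site $x$. Two blocks are *adjacent* if $\|z-z'\|=1$, and connectedness always refers to this relation. They form a *bond* if they are adjacent and differ in only one coordinate. A *half* of a block is obtained by fixing one coordinate, so each block has $2d$ halves of size $2^{d-1}$.

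Fix the constants

$$K=1+2^{1+1/\alpha},\quad \epsilon_1=\frac{3^{-d}}{4(K+1)},\quad \eta=\frac16\Big(\frac{\epsilon_1}{10d}\Big)^d,\quad C_*=\frac{9d\,6^d}{\eta},\quad \epsilon_2=\frac1{8C_*(K+1)}.\tag{5}$$

We track three kinds of defects in a set $S\subset\mathbb B$.

- A block is *weak* if it contains a site with $|\xi_x|<\eta$. Let $Z(S)$ be the number of weak blocks in $S$.

- A block is *balanced* if each of its halves $H$ satisfies $\sum_{x\in H}(\xi_x)_+\ge|H|/4$ and $\sum_{x\in H}(\xi_x)_-\ge|H|/4$. Let $U(S)$ be the number of unbalanced blocks in $S$.

- The third kind is a large local average, defined as follows.

Let $J=\lceil\log_2M\rceil$. For $0\le j\le J$, cut each coordinate of $\mathbb B$ at the points $\lfloor kM2^{j-J}\rfloor$, discarding empty intervals. This gives nested partitions $\mathcal P_j$ into boxes. The partition $\mathcal P_0$ consists of single blocks, and $\mathcal P_J=\{\mathbb B\}$. For $j\ge1$, a box in $\mathcal P_j$ has sides between $2^{j-1}$ and $2^j$. It has at most $2^d$ children in $\mathcal P_{j-1}$, each containing at least $2^{jd/2}$ sites.

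Let $Q_j(z)\in\mathcal P_j$ be the box containing $z$, and let $\xi_Q$ be the average of $\xi$ over the sites of $Q$. For $Q\in\mathcal P_j$ with $j\ge1$, define

$$Y_Q=\max_{Q'\text{ child of }Q}|\xi_{Q'}|,\qquad T_Q=Y_Q\mathbf 1\{Y_Q>\theta4^{-j}\},$$

and put

$$X(S)=\sum_{z\in S}\sum_{j=1}^J2^jT_{Q_j(z)}.$$

**Lemma C.1.** *Let $I\subset\mathbb Z^d$ have at most $n$ points, and let $\epsilon\in(0,1]$. Suppose that $(T_q)_{q\in I}$ are independent and nonnegative, with*

$$\mathbb E\big[e^{T_q}\mathbf 1\{T_q>0\}\big]\le\tfrac12\big(\epsilon/(5d)\big)^d .$$

*Then, with probability at least $1-n^{-2}$, every connected $S\subset I$ satisfies $\sum_{q\in S}T_q\le\epsilon|S|+3\log n$.*

*Proof.* Suppose that some point of $S$ has $T_q>0$. A tour of a spanning tree lists all such points as $q_1,\dots,q_k$ with $\sum_i\|q_{i+1}-q_i\|\le2|S|$. Hence $\exp(\sum_{q\in S}T_q-\epsilon|S|)$ is at most

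$$\Sigma=\sum_{k\ge1}\ \sum_{q_1,\dots,q_k\in I\text{ distinct}}\ \prod_{i\le k}e^{T_{q_i}}\mathbf 1\{T_{q_i}>0\}\prod_{i<k}e^{-\epsilon\|q_{i+1}-q_i\|/2}.$$

Since $\sum_{z\in\mathbb Z^d}e^{-\epsilon\|z\|/2}\le(5d/\epsilon)^d$, independence gives $\mathbb E\Sigma\le n\sum_{k\ge1}2^{-k}=n$. Markov's inequality finishes the proof. ∎

**Lemma C.2.** *Let $d\ge C_0\log(2/\alpha)$ and let $N$ be large. With probability at least $1-1/n$, we have $|\bar\xi|\le\eta/4$, and every connected $S\subset\mathbb B$ satisfies*

$$3^dZ(S)+C_*\big(U(S)+X(S)\big)\le\frac{|S|}{2(K+1)}+C(\log n)^{d+2}.\tag{6}$$

*Proof.* A block is weak with probability at most $2^d\eta$. By the choice of $\eta$, Lemma C.1 applies to the indicators of weak blocks with $\epsilon=\epsilon_1$. It gives $Z(S)\le\epsilon_1|S|+3\log n$.

Since $\mathbb E(\xi_x)_+=1/\sqrt{2\pi}$, Gaussian concentration shows that a block is unbalanced with probability at most $4d\exp(-2^d/200)$. For $Q\in\mathcal P_j$, the Gaussian tail bound gives

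$$\mathbb P(T_Q>0)\le2^{d+1}\exp\big(-\theta^22^{j(d/2-4)}/2\big).\tag{7}$$

Using $\mathbb Ee^{2Y_Q}\le2^{d+1}e^2$ and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\big[e^{T_Q}\mathbf 1\{T_Q>0\}\big]\le e\,2^{d+1}\exp\big(-\theta^22^{j(d/2-4)}/4\big).$$

We apply Lemma C.1 to the indicators of unbalanced blocks with $\epsilon=\epsilon_2$. For each $j\ge1$, we also apply it to $(T_Q)_{Q\in\mathcal P_j}$, indexed by their natural lattice, with $\epsilon=\epsilon_22^{-j(d+2)}$. By (5), its hypothesis holds once the relevant expectation is at most $\exp(-C'jd^3/\alpha)$, where $C'$ is absolute and $j=1$ for unbalanced blocks. The bounds above are doubly exponentially small in $jd$. They therefore suffice for all $j$ when $d\ge C_0\log(2/\alpha)$ and $C_0$ is large. We may also assume $d\ge12$.

This gives $U(S)\le\epsilon_2|S|+3\log n$. By (7), for large $n$ and with probability at least $1-n^{-2}$, all $T_Q$ vanish at the levels with $2^j>\log n$. At any other level, the boxes meeting $S$ form a connected set of at most $|S|$ boxes, and each contains at most $2^{jd}$ blocks. Therefore

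$$X(S)\le\sum_{j\ge1:\ 2^j\le\log n}2^{j(d+1)}\big(\epsilon_22^{-j(d+2)}|S|+3\log n\big)\le\epsilon_2|S|+6(\log n)^{d+2}.$$

The three estimates imply (6). The total failure probability is at most $(J+3)n^{-2}+\mathbb P(|\bar\xi|>\eta/4)$, which is at most $1/n$ for large $N$. ∎

The rest of the proof of Proposition 4.2 is deterministic and takes place on the event of Lemma C.2.

### C.2. Level Sets and Contours

Fix an admissible $\psi$, and put $r=\xi-\bar\xi+\psi$. Then $\sum_xr_x=0$ and $\|r-\xi\|_\infty\le\eta/2\le1/8$. Write $r(A)=\sum_{x\in A}r_x$. Let $u\in\mathcal H$ maximize $\sum_xr_xu(x)$.

Call an ordered pair $(a,b)$ of distinct sites *tight* if $u(a)-u(b)=\|a-b\|^\alpha$. Call $A\subset\Lambda$ *closed* if no tight pair has $b\in A$ and $a\notin A$. For a closed set, $u-\epsilon\mathbf 1_A\in\mathcal H$ when $\epsilon>0$ is small. Optimality therefore gives

$$r(A)\ge0\qquad\text{for every closed }A.\tag{8}$$

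Call $x$ a *plus site* if $r_x>0$ and a *minus site* otherwise. Let $\chi=1/2$ on plus sites and $\chi=-1/2$ on minus sites. Fix $t\in\mathbb R$ and define

$$V=\{x:u(x)-\chi(x)>t\}.$$

The set $V$ is closed, because every tight pair has $u(a)-u(b)\ge1$. In addition, the constraint at distance one gives the following rule:

$$\text{if a plus site lies in }V,\text{ then so does every minus site at distance one from it.}\tag{9}$$

**States and losses.** Set $s(z)=1$ if $B_z\subset V$ or if $B_z\cap V$ contains a plus site. Set $s(z)=0$ otherwise. If $\mathbf 1_V$ is constant on $B_z$, its value is $s(z)$.

Distinct sites of a block are at distance one. By (9), $s(z)=1$ implies that all minus sites of $B_z$ lie in $V$. By definition, $s(z)=0$ implies that no plus site of $B_z$ does. Hence

$$r(V\cap B_z)=s(z)\,r(B_z)-\lambda(z),\qquad\lambda(z)=\sum_{x\in B_z}|r_x|\,\mathbf 1\{\mathbf 1_V(x)\ne s(z)\}.\tag{10}$$

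If $z,z'$ form a bond between balanced blocks and $s(z)\ne s(z')$, then

$$\lambda(z)+\lambda(z')\ge2^d/16 .\tag{11}$$

To see this, suppose that $s(z)=1$, and let $H\subset B_z$ and $H'\subset B_{z'}$ be the facing halves. Every site of $H$ is at distance one from every site of $H'$. The positive and negative parts of $r$ each have mass at least $2^d/16$ on each half. If no plus site of $H$ lies in $V$, then $\lambda(z)\ge2^d/16$. Otherwise (9) puts all minus sites of $H'$ in $V$, and $\lambda(z')\ge2^d/16$.

**Contours.** A block is *quiet* if all blocks within distance one of it are balanced and $\mathbf 1_V$ is constant on their union. Otherwise it is *active*. A *contour* is a connected component of the active blocks.

Write $\mathcal N(a,\rho)=\{x\in\Lambda:\|x-a\|\le\rho\}$.

**Lemma C.3.** *Let $\rho\ge1$, and let $z$ be a quiet block meeting $\mathcal N(a,\rho)$. If $u>t-1/2$ on this ball, then $s(z)=1$. If $u\le t+1/2$ on this ball, then $s(z)=0$.*

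*Proof.* Move each coordinate of $z$ one step toward the corresponding coordinate of $z_a$, unless the two already agree. The resulting block lies entirely in the ball. It is balanced, so it contains both a plus site and a minus site. In the first case the minus site lies in $V$. In the second case the plus site does not. Since $z$ is quiet, this determines $s(z)$. ∎

For each contour $\gamma$, there is a function $\phi_\gamma:\mathbb B\to\mathbb Z$, unique up to a constant, such that

$$\phi_\gamma(z')-\phi_\gamma(z)=\big(s(z')-s(z)\big)\mathbf 1\{z,z'\in\gamma\}\qquad\text{for adjacent }z,z'.\tag{12}$$

Indeed, on any unit cube of $\mathbb B$, either $s$ is constant, or all vertices are active and belong to one contour. In both cases the right side of (12) is a gradient on that cube. Every cycle of bonds in $\mathbb B$ is a sum of unit squares, so the right side is a gradient globally. The same observation shows that $s-\sum_\gamma\phi_\gamma$ is constant.

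Let $\operatorname{box}(\gamma)$ be the smallest box containing $\gamma$. Call $\gamma$ *small* if $\operatorname{diam}\gamma<M-1$. In that case $\mathbb B\setminus\operatorname{box}(\gamma)$ is nonempty and connected, and we normalize $\phi_\gamma$ to vanish there.

**Lemma C.4.** *Let $\mathcal G$ be a family of small contours, and let $\Phi=\sum_{\gamma\in\mathcal G}\phi_\gamma$. Suppose that $z$ lies in the box of some member of $\mathcal G$. Then there are $\gamma\in\mathcal G$ and a quiet block $z'$ such that*

$$z\in\operatorname{box}(\gamma),\qquad\|z'-z\|\le|\gamma|,\qquad\Phi(z')=0 .$$

*Proof.* Among the members whose box contains $z$, choose $\gamma$ with a box that is maximal under inclusion. Since $\gamma$ is small, some $z'\notin\operatorname{box}(\gamma)$ is adjacent to $\gamma$. This block is quiet, since otherwise it would belong to $\gamma$. It satisfies $\phi_\gamma(z')=0$ and $\|z'-z\|\le\operatorname{diam}\gamma+1\le|\gamma|$.

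For any other $\gamma'\in\mathcal G$, equation (12) makes $\phi_{\gamma'}$ constant on the connected set $\gamma\cup\{z'\}$. If that constant were nonzero, $\operatorname{box}(\gamma')$ would contain $\gamma\cup\{z'\}$, contradicting maximality. ∎

### C.3. Erasing the Distant Contours

Fix a contour $\gamma_0$ and start with $\Gamma=\gamma_0$. As long as some contour $\gamma\not\subset\Gamma$ satisfies $\operatorname{dist}(\gamma,\Gamma)\le K|\gamma|$, add it to $\Gamma$. Joining each added contour by a shortest path, we see that the final set satisfies

$$\Gamma\subset\tilde\Gamma\quad\text{for some connected }\tilde\Gamma\text{ with }|\tilde\Gamma|\le(K+1)|\Gamma|.\tag{13}$$

Let $\mathcal G$ be the family of contours that were not added. Each $\gamma\in\mathcal G$ has $K|\gamma|<\operatorname{dist}(\gamma,\Gamma)\le M-1$. It is therefore small, and

$$\operatorname{dist}(z,\Gamma)>(K-1)|\gamma|\qquad\text{for all }z\in\operatorname{box}(\gamma).\tag{14}$$

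Put $s'=s-\sum_{\gamma\in\mathcal G}\phi_\gamma$. By (14), $s'=s$ on $\Gamma$ and on all blocks adjacent to $\Gamma$. By (12), $s'$ takes the same value on two adjacent blocks unless both lie in $\Gamma$. Following a path from any block to $\Gamma$ then shows that $s'$ takes values in $\{0,1\}$. Define

$$A=\bigcup_{z\in\Gamma}(V\cap B_z)\ \cup\bigcup_{z\notin\Gamma,\ s'(z)=1}B_z .$$

**Lemma C.5.** *The set $A$ is closed.*

*Proof.* We first record two implications, for $\rho\ge1$.

(i) If $a\in V$, the ball $\mathcal N(a,\rho)$ meets a block of $\Gamma$, and $u>t-1/2$ on this ball, then $a\in A$.

(ii) If $b\notin V$, the ball $\mathcal N(b,\rho)$ meets a block of $\Gamma$, and $u\le t+1/2$ on this ball, then $b\notin A$.

Statement (i) is immediate if $z_a\in\Gamma$. Otherwise walk from $z_a$ to $\Gamma$ through blocks that meet the ball. The last block $z$ before the first entry into $\Gamma$ is quiet. Lemma C.3 gives $s'(z_a)=s'(z)=s(z)=1$, so $a\in A$. The proof of (ii) is the same, using the second part of Lemma C.3.

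Now suppose that $(a,b)$ is tight, with $b\in A$ and $a\notin A$. Let $R=\|a-b\|$. The box of sites spanned by $a$ and $b$ meets a block of $\Gamma$, since otherwise $\mathbf 1_A$ would be constant on it. In particular, both $\mathcal N(a,R)$ and $\mathcal N(b,R)$ meet a block of $\Gamma$.

*Case 1: $b\in V$.* Then $a\in V$, because $V$ is closed. On $\mathcal N(a,R)$ we have $u\ge u(a)-R^\alpha=u(b)>t-1/2$. By (i), $a\in A$, a contradiction.

*Case 2: $a\notin V$.* Then $b\notin V$. On $\mathcal N(b,R)$ we have $u\le u(b)+R^\alpha=u(a)\le t+1/2$. By (ii), $b\notin A$, a contradiction.

*Case 3: $a\in V$ and $b\notin V$.* Then $z_a,z_b\notin\Gamma$, with $s'(z_a)=0$ and $s'(z_b)=1$. Since $u(a)-u(b)=R^\alpha$, either $u(a)\ge t+R^\alpha/2$ or $u(b)\le t-R^\alpha/2$.

Assume the former. Then $u\ge t$ on $\mathcal N(a,\rho)$, where $\rho=2^{-1/\alpha}R$. If $z_a$ were in no box of a member of $\mathcal G$, it would be quiet and we would have $s'(z_a)=s(z_a)=1$. So Lemma C.4 applies. It supplies $\gamma\in\mathcal G$ with $z_a\in\operatorname{box}(\gamma)$, and a quiet block $z'$ with $\|z'-z_a\|\le|\gamma|$ and $s'(z')=s(z')$. By (14),

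$$2^{1+1/\alpha}|\gamma|<\operatorname{dist}(z_a,\Gamma)\le R .$$

Hence $\rho>2|\gamma|$, so $z'$ meets $\mathcal N(a,\rho)$, and Lemma C.3 gives $s(z')=1$. The same display shows that a shortest path from $z_a$ to $z'$ avoids $\Gamma$. Thus $s'(z_a)=s'(z')=1$, a contradiction.

If instead $u(b)\le t-R^\alpha/2$, then $u\le t$ on $\mathcal N(b,\rho)$. The same argument at $b$ gives $s'(z_b)=0$, again a contradiction. ∎

### C.4. Bounding the Size of a Contour

Write $\lambda(\Gamma)=\sum_{z\in\Gamma}\lambda(z)$. By (8), (10) and Lemma C.5,

$$\lambda(\Gamma)\le\sum_{z\in\mathbb B}s'(z)\,r(B_z).\tag{15}$$

Let $E$ be the set of bonds across which $s'$ changes. Both ends of such a bond lie in $\Gamma$, where $s'=s$. We bound the right side of (15) in terms of $E$.

*The perturbation.* Sum by parts along the lines parallel to $e_1$. Each bond in that direction is crossed by $2^{d-1}$ lines. Since $\psi$ is admissible,

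$$\sum_xs'(z_x)\psi_x\le2^{d-1}\theta|E| .$$

*The noise.* For $Q\in\mathcal P_j$, let $s'_Q$ be the average of $s'$ over $Q$, and let $E_Q$ be the set of bonds of $E$ inside $Q$. We have the discrete Poincaré inequality

$$\sum_{z\in Q}|s'(z)-s'_Q|\le2^j|E_Q| .$$

Indeed, averaging along one coordinate changes $s'$, in $\ell_1$ norm, by at most $2^j$ times the number of nonconstant lines in that direction. The $d$ averaging operators are $\ell_1$ contractions, so telescoping gives the inequality. Consequently,

$$\sum_{z\in Q}s'(z)\big(\xi_{Q_{j-1}(z)}-\xi_Q\big)=\sum_{z\in Q}\big(s'(z)-s'_Q\big)\xi_{Q_{j-1}(z)}\le2^jY_Q|E_Q| .$$

Sum this over $Q$ and $j$, and use $Y_Q\le\theta4^{-j}+T_Q$. Each block has $2^d$ sites and belongs to at most $2d$ bonds, so

$$\sum_xs'(z_x)(\xi_x-\bar\xi)\le2^d\big(\theta|E|+2d\,X(\Gamma)\big).$$

*Absorbing the bonds.* By (11),

$$|E|\le32d\,2^{-d}\lambda(\Gamma)+2d\,U(\Gamma).$$

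With $\theta=1/(96d)$, inequality (15) therefore gives

$$\lambda(\Gamma)\le\tfrac12\lambda(\Gamma)+\tfrac1{32}2^dU(\Gamma)+2d\,2^dX(\Gamma).$$

It follows that

$$\lambda(\Gamma)\le4d\,2^d\big(U(\Gamma)+X(\Gamma)\big).\tag{16}$$

*Counting the blocks.* Every active block is within distance one of a block that is unbalanced or on which $\mathbf 1_V$ is not constant. Otherwise all blocks in its neighborhood would be balanced with $\lambda=0$, and (11) would make it quiet. The nearby block is itself active, so it belongs to the same contour.

If $\mathbf 1_V$ is not constant on a block that is not weak, that block has $\lambda\ge\eta/2$. Together with (16), this gives

$$|\Gamma|\le3^d\Big(Z(\Gamma)+U(\Gamma)+\frac2\eta\lambda(\Gamma)\Big)\le3^dZ(\Gamma)+C_*\big(U(\Gamma)+X(\Gamma)\big).$$

The right side can only increase when $\Gamma$ is replaced by $\tilde\Gamma$. By (6) and (13), it is at most $|\Gamma|/2+C(\log n)^{d+2}$. We conclude that every contour $\gamma_0$, at every level $t$, satisfies

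$$|\gamma_0|\le L_n:=C(\log n)^{d+2}.\tag{17}$$

### C.5. Putting Together

*Proof of Proposition 4.2.* For large $N$, (17) shows that all contours are small. Suppose that $u(a)-u(b)\ge2(2L_n)^\alpha$ for two sites $a,b$, and take $t=(u(a)+u(b))/2$. Then $u\ge t$ on $\mathcal N(a,2L_n)$ and $u\le t$ on $\mathcal N(b,2L_n)$.

Let $\Phi$ be the sum of $\phi_\gamma$ over all contours at this level, so that $s-\Phi$ is constant. There is a quiet block $z'$ within distance $L_n$ of $z_a$ with $\Phi(z')=0$. If no contour box contains $z_a$, take $z'=z_a$. Otherwise use Lemma C.4. By Lemma C.3, $s(z')=1$, so the constant equals one.

The same argument at $b$ shows that the constant equals zero. This contradiction proves that

$$\max u-\min u<2(2L_n)^\alpha\le C(\log n)^{d+2}.$$

The event of Lemma C.2 does not depend on $\psi$, so the conclusion holds for all admissible $\psi$ simultaneously. ∎

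*Proof of Proposition 4.3.* Identify the grid with $\Lambda$, and work on the event of Proposition 4.2 for $\xi/\sigma$. Fix $f\in\mathcal F$ and $\ell_0\le\ell<N$, where $\ell_0=\lceil8\theta/\eta\rceil$. Let $w(x)$ be the sign of $f(x+\ell e_1)-f(x)$ when both sites lie in $\Lambda$, and zero otherwise. Define

$$\psi_x=\frac\theta\ell\big(w(x-\ell e_1)-w(x)\big).$$

Then $\|\psi\|_\infty\le\eta/4$. Along a line parallel to $e_1$, each partial sum of $\psi$ reduces to at most $\ell$ terms of size at most $\theta/\ell$, and the total sum is zero. Thus $\psi$ is admissible. Moreover,

$$\langle\psi,g\rangle_n\le\frac\theta\ell\Delta_\ell(g)\quad\text{for every }g,\text{ with equality for }g=f .$$

Let $u$ be a maximizer in Proposition 4.2 for this $\psi$. One exists because the objective is invariant under adding constants and $\mathcal H$ is compact modulo constants. The function $f^*=\delta^\alpha(u-\min u)$ extends to a member of $\mathcal F$, and $\Delta_\ell(f^*)\le C\delta^\alpha(\log n)^{d+2}$. Since $\delta^{-\alpha}f\in\mathcal H$, the optimality of $u$ gives

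$$\langle\xi-\bar\xi+\sigma\psi,f\rangle_n\le\langle\xi-\bar\xi+\sigma\psi,f^*\rangle_n .$$

Using $\langle\xi,f^*\rangle_n\le W$ and $\|f-f^*\|_\infty\le2$, we obtain

$$\frac{\sigma\theta}\ell\Delta_\ell(f)\le\mathcal D(f)+2|\bar\xi|+\frac{\sigma\theta}\ell\Delta_\ell(f^*),$$

which is (3). ∎
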